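# Tight bounds on the finite convergence of inexact inertial proximal gradient methods to sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method with stepsize $\alpha$ reaches weak sharp minima of modulus $\sigma_F$ from distance $R$ in $\mathcal O(\kappa)$ iterations, where $\kappa=R/(\alpha\sigma_F)$, even under small persistent gradient noise. We determine how much nondecreasing momentum can improve this bound. Suppose that $\kappa$ is large, the gradient is $L_f$-Lipschitz, $\alpha\le 1/(2L_f)$, and the errors are adversarial with norm at most $\rho\sigma_F$, where $\rho<1$. Then the best nondecreasing momentum sequence needs $\Theta\big(\rho^2\kappa/(1-\rho)+\sqrt{\kappa\ln\kappa}\big)$ iterations in the worst case. FISTA needs $\Theta(\kappa^{2/3})$ iterations when $\rho$ is below a constant multiple of $\kappa^{-1/3}$, and it can diverge above a larger multiple. The lower bound $\Omega(\rho^2\kappa)$ survives the usual function and gradient restart tests. All our examples have a unique minimizer and at most three variables.

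*Keywords:* Sharp minima, Persistent noise, Momentum, Adaptive restart, Lower bounds

## 1. Introduction

This letter concerns the exact solution of the composite problem

$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x),\tag{1}$$

where $f$ is convex with $L_f$-Lipschitz gradient on $\mathbf R^n$, and $h$ is proper, closed and convex. We suppose that the optimal set $X^*$ is nonempty and weakly sharp [5], that is, for some $\sigma_F>0$,

$$F(x)\ge F^*+\sigma_F\,\mathrm{dist}_{X^*}(x)\qquad\forall x\in\mathbf R^n.\tag{2}$$

Under (2), exact proximal methods stop after finitely many steps [5, 7], and subgradient methods withstand errors that do not vanish [11, 15]. Pătraşcu [13] brought the two properties together. He showed that the proximal gradient method with stepsize $\alpha$ and gradient errors of norm $\delta<\sigma_F/5$ reaches $X^*$ from distance $R$ in $\mathcal O(R/(\alpha\sigma_F))$ iterations, and he proposed the study of other first order schemes. A related estimate for the inexact proximal point algorithm appears in [14].

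The standard way to speed up the method is to add momentum, as in FISTA [3], often with an adaptive restart [12]. Momentum is known to amplify errors [2, 6, 17]. Those results do not decide finite convergence, because a sharp minimum absorbs errors of fixed size. We are not aware of earlier lower bounds for this question. Put

$$\kappa=\frac{R}{\alpha\sigma_F},\qquad \rho=\frac{\delta}{\sigma_F}\in[0,1).$$

For $\alpha\le 1/(2L_f)$ and $\kappa$ larger than an absolute constant, we prove the following worst-case statements.

- The best nondecreasing momentum sequence, even when tuned to $\kappa$ and $\rho$, needs $\Theta\big(\rho^2\kappa/(1-\rho)+\sqrt{\kappa\ln\kappa}\big)$ iterations (Theorem 9). For fixed $\rho>0$, no such sequence improves the order obtained in [13].
- The noise tolerance of FISTA has order $\sigma_F\kappa^{-1/3}$. Below a small multiple of this level it needs $\Theta(\kappa^{2/3})$ iterations. Above a large multiple, its iterates can be unbounded and never optimal (Theorem 8).
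- The function and gradient restart tests of [12] do not remove the lower bound $\Omega(\rho^2\kappa)$, since the iterates can circle the minimizer without triggering either test (Theorem 7).

The stepsize restriction is used only for the upper bounds. The lower bounds concern the stated family of methods, and Remark 11 shows that monotonicity of the momentum cannot be dropped.

**Notations and preliminaries.** The projection onto $X^*$ is denoted by $\pi$, and

$$\mathrm{prox}_{h,\alpha}(x)=\arg\min_z\;h(z)+\frac1{2\alpha}\|z-x\|^2.$$

Thus $z=\mathrm{prox}_{h,\alpha}(x)$ if and only if $(x-z)/\alpha\in\partial h(z)$. We use two standard consequences of the cocoercivity of $\nabla f$: the map $I-\alpha\nabla f$ is nonexpansive for $\alpha\le2/L_f$, and $\nabla f$ is constant on $X^*$. For $w,u\in\mathbf R^2$, let $w^\perp=(-w_2,w_1)$ and $w\times u=\langle w^\perp,u\rangle$. Constants hidden in $\mathcal O,\Omega,\Theta$ are absolute, and $\kappa_0$ is a sufficiently large absolute constant.

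## 2. Inexact Inertial Proximal Gradient Method

A *momentum sequence* is a sequence $\beta=\{\beta_k\}_{k\ge0}\subset[0,1]$ with $\beta_0=0$. It defines the following iteration.

> **Algorithm 1:** Inexact Inertial Proximal Gradient Method
>
> **Data:** $x^{-1}=x^0\in\mathrm{dom}\,F$, $\alpha$, $\delta$, $\beta$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad y^k:=x^k+\beta_k(x^k-x^{k-1})$
>
> $\quad$Receive $g^k=\nabla f(y^k)+e^k$, where $\|e^k\|\le\delta$
>
> $\quad x^{k+1}:=\mathrm{prox}_{h,\alpha}(y^k-\alpha g^k)$
>
> **end**

The method of [13] has $\beta\equiv0$. FISTA uses the nondecreasing sequence $\beta^F$ given by

$$t_0=0,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \beta^F_k=\frac{t_k-1}{t_{k+1}}\quad(k\ge1).$$

Recall that $t_{k+1}^2-t_{k+1}=t_k^2$ and $\frac12\le t_{k+1}-t_k\le1$. Hence $\frac{k+1}2\le t_k\le k$ and $1-\beta^F_k=\Theta(1/k)$ for $k\ge1$.

We call a run *admissible* if (2) holds and

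$$\alpha L_f\le\tfrac12,\qquad \mathrm{dist}_{X^*}(x^0)\le\kappa\alpha\sigma_F,\qquad \|e^k\|\le\rho\sigma_F\quad\forall k.$$

The errors are otherwise arbitrary. Let $N(\beta;\kappa,\rho)$ be the supremum, over admissible runs in all dimensions, of the first index $k$ with $x^k\in X^*$. This index is $\infty$ when no iterate is optimal.

Replacing $F(x)$ by $F(\alpha\sigma_Fx)/(\alpha\sigma_F^2)$ reduces any run to the case $\alpha=\sigma_F=1$. We take $\alpha=1$ from now on, and also $\sigma_F=1$ in Lemmas 1–3. Denote

$$v^k=x^k-x^{k-1},\qquad G^k=y^k-x^{k+1},\qquad d_k=\mathrm{dist}_{X^*}(x^k),$$

$$\Delta_k=F(x^k)-F^*,\qquad E_k=\Delta_k+\tfrac12\|v^k\|^2.$$

In particular, $v^{k+1}=\beta_kv^k-G^k$.

**Lemma 1.** *Every admissible run satisfies:*

*(i) $F(x^{k+1})\le F(p)+\langle G^k,x^{k+1}-p\rangle+\rho\|x^{k+1}-p\|+\frac14\|G^k\|^2$ for all $p$.*

*(ii) $E_{k+1}\le E_k-\frac{1-\beta_k^2}2\|v^k\|^2-\frac14\|G^k\|^2+\rho\|v^{k+1}\|$.*

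*(iii) If $x^{k+1}\notin X^*$, then $\|G^k\|\ge1-\rho$.*

*(iv) If $x^{k+1}\notin X^*$ and $\beta_k=0$, then $d_{k+1}\le d_k-(1-\rho)$.*

*Proof.* Let $\xi=G^k-g^k\in\partial h(x^{k+1})$. For (i), add the subgradient inequality for $\xi$ to

$$f(x^{k+1})\le f(p)+\langle\nabla f(y^k),x^{k+1}-p\rangle+\tfrac14\|G^k\|^2.$$

For (ii), take $p=x^k$ and use $2\langle G^k,v^{k+1}\rangle=\beta_k^2\|v^k\|^2-\|v^{k+1}\|^2-\|G^k\|^2$.

Put $A=I-\nabla f$. The vector $\xi+\nabla f(x^{k+1})=A(y^k)-A(x^{k+1})-e^k$ belongs to $\partial F(x^{k+1})$ and has norm at most $\|G^k\|+\rho$. By (2), subgradients at nonoptimal points have norm at least one. This proves (iii).

For (iv), let $p=\pi(x^{k+1})$ and $q=\pi(x^k)$. Every point of $[p,x^{k+1}]$ projects onto $p$, so the directional derivative satisfies

$$d_{k+1}\le F'(p;x^{k+1}-p)\le\langle\xi+\nabla f(p),x^{k+1}-p\rangle.$$

Since $\nabla f(p)=\nabla f(q)$,

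$$\xi+\nabla f(p)+x^{k+1}-p=A(x^k)-A(q)-e^k+(q-p).$$

Take the inner product with $x^{k+1}-p$ and use $\langle q-p,x^{k+1}-p\rangle\le0$. This gives $d_{k+1}+d_{k+1}^2\le(d_k+\rho)d_{k+1}$. $\square$

Part (iii) is the termination argument of [13], and (iv) parallels the proximal point estimate of [14]. The next lemma combines the error analysis of [17] with the gradient term retained in [9, 10]. Its proof does not use sharpness.

**Lemma 2.** *Let $\beta=\beta^F$ and $D_k=\kappa+2\rho t_k^2$. Then, for $k\ge1$,*

$$t_k^2\Delta_k+\frac14\sum_{j=1}^kt_j^2\|G^{j-1}\|^2\le\frac{D_k^2}2,\qquad d_k\le D_k,\qquad\|v^k\|\le\frac{2D_k}{t_k}.$$

*Proof.* Set $x^*=\pi(x^0)$, $z^0=x^0$ and $z^j=x^{j-1}+t_jv^j$, so that $z^j=z^{j-1}-t_jG^{j-1}$. Let $W_j=t_j^2\Delta_j+\frac12\|z^j-x^*\|^2$. Apply Lemma 1(i) to $x^j$ with $p=(1-t_j^{-1})x^{j-1}+t_j^{-1}x^*$ and multiply by $t_j^2$. By convexity,

$$W_j+\tfrac14t_j^2\|G^{j-1}\|^2\le W_{j-1}+\rho t_j\|z^j-x^*\|.$$

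Let $M=\max_{j\le k}\|z^j-x^*\|$. Since $\sum_{j\le k}t_j=t_k^2$, summation gives $M^2\le\kappa^2+2\rho t_k^2M$, whence $M\le D_k$. The same summation gives the first claim, because $\kappa^2+2\rho t_k^2D_k\le D_k^2$.

Each $x^j$ is a convex combination of $z^0,\dots,z^j$, and $v^k=(z^k-x^{k-1})/t_k$. The other two claims follow. $\square$

The optimal order will be attained by capping the FISTA coefficients.

**Lemma 3.** *Let $\max\{64\rho^2,\kappa^{-1/2}\}\le\lambda\le\frac14$ and $\beta_k=\min\{\beta_k^F,1-\lambda\}$. Then*

$$N(\beta;\kappa,\rho)=\mathcal O\big(\lambda\kappa+\lambda^{-1}\ln\lambda^{-1}\big).$$

*Proof.* The cap is first reached at an index $k_0=\Theta(1/\lambda)$. Since $t_{k_0}^2=\mathcal O(\kappa)$, Lemma 2 gives

$$E_{k_0}=\mathcal O(\lambda^2\kappa^2),\qquad d_{k_0}=\mathcal O(\kappa).\tag{3}$$

Consider $k\ge k_0$ with $x^{k+1}\notin X^*$, and write $b=1-\lambda$. We have $\rho\le\frac1{16}$ and $\|G^k\|\ge\frac12$. Consequently,

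$$\rho\|v^{k+1}\|\le\frac\lambda4\|v^k\|^2+\frac{\rho^2}\lambda+\rho\|G^k\|\le\frac\lambda4\|v^k\|^2+\frac3{16}\|G^k\|^2,$$

and Lemma 1(ii) yields

$$E_{k+1}\le E_k-\frac\lambda4\|v^k\|^2-\frac1{16}\|G^k\|^2.\tag{4}$$

Next we estimate $Q_k=d_k^2-bd_{k-1}^2$ in the manner of [1]. Let $p=\pi(x^k)$ and $\ell=\|x^{k+1}-p\|\ge d_{k+1}$. Lemma 1(i) reads

$$2\Delta_{k+1}\le\|y^k-p\|^2-\ell^2+2\rho\ell-\tfrac12\|G^k\|^2.$$

Expanding $y^k-p=(1+b)(x^k-p)-b(x^{k-1}-p)$ gives

$$\|y^k-p\|^2\le(1+b)d_k^2-bd_{k-1}^2+2\|v^k\|^2.$$

Separating the cases $d_{k+1}\ge\rho$ and $d_{k+1}<\rho$ shows that

$$-\ell^2+2\rho\ell\le-d_{k+1}^2+2\rho d_{k+1}+\rho^2.$$

Since $2\rho d_{k+1}\le\Delta_{k+1}$ and $\rho^2\le\frac12\|G^k\|^2$, we obtain

$$Q_{k+1}\le Q_k+2\|v^k\|^2-\Delta_{k+1}.\tag{5}$$

Define $H_k=E_k+\lambda Q_k/16$. From (4), (5) and $E_{k+1}\le\Delta_{k+1}+\|v^k\|^2+\|G^k\|^2$,

$$H_{k+1}\le H_k-\frac\lambda{16}E_{k+1}-\frac1{100}.\tag{6}$$

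At any index, $|d_k-d_{k-1}|\le\|v^k\|$ implies $-\|v^k\|^2\le\lambda Q_k\le2\lambda^2d_k^2+\|v^k\|^2$. Therefore

$$0\le H_k\le2E_k+\lambda^2d_k^2\le2E_k+\lambda^2E_k^2.$$

Thus $H_{k_0}=\mathcal O(\lambda^2\kappa^2)$ by (3), and (6) gives

$$H_k\ge H_{k+1}+\frac1{64}\min\Big\{\lambda H_{k+1},\sqrt{H_{k+1}}\Big\}+\frac1{100}.$$

While $H_{k+1}\ge\lambda^{-2}$, the square root of $H_k$ decreases by at least $1/128$ per step. This lasts $\mathcal O(\lambda\kappa)$ steps. Afterwards each step divides $H_k$ by at least $1+\lambda/64$. Since $H_k\ge1/100$ whenever $x^{k+1}\notin X^*$, only $\mathcal O(\lambda^{-1}\ln\lambda^{-1})$ further steps can precede the first optimal iterate. $\square$

**Worst-case trajectories.** All examples below have $f=0$. They therefore apply, after scaling, to every stepsize, and also to inertial methods that evaluate the gradient at a point other than $y^k$.

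We begin with $h(w)=\|w\|$ on $\mathbf R^2$. Denote the iterates by $w^k$, their increments by $u^k=w^k-w^{k-1}$, and their angular momentum by $J_k=w^k\times u^k$. *Tangential noise of size* $\gamma$ means $e^k=-\gamma(w^k)^\perp/\|w^k\|$. To show that such noise can sustain a rotation, we use the following instability function of Chetaev type:

$$\Phi_k=J_k+\frac\gamma2\langle w^k,u^k\rangle.$$

Both $J_k$ and $\Phi_k$ vanish when $w^k$ is optimal.

**Lemma 4.** *Consider this planar problem, and let $0<\gamma\le1$.*

*(i) A noiseless step satisfies $J_{k+1}\ge\beta_kJ_k-\|u^{k+1}\|$.*

*(ii) A step from $w^k\ne0$ with tangential noise of size $\gamma$ satisfies*

$$\Phi_{k+1}\ge\beta_k\Phi_k+\frac\gamma2\|w^{k+1}\|+\frac\gamma4\|u^{k+1}\|^2-\frac7\gamma.$$

*(iii) Suppose that $\Phi_T\ge800/\gamma^3$ and $\beta_k\ge1-\gamma^2/100$ for all $k\ge T$. Then tangential noise of size $\gamma$ keeps $w^k\neq0$ for all $k\ge T$. If also $\beta_k\to1$, the iterates are unbounded.*

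*Proof.* Let $\xi\in\partial h(w^{k+1})$ be the subgradient produced by the step, so that $u^{k+1}=\beta_ku^k-e^k-\xi$. It satisfies

$$\|\xi\|\le1,\qquad w^{k+1}\times\xi=0,\qquad\langle w^{k+1},\xi\rangle=\|w^{k+1}\|.$$

Using $w^k=w^{k+1}-u^{k+1}$, we find

$$\begin{aligned}J_{k+1}&=\beta_kJ_k+\gamma\|w^k\|+u^{k+1}\times\xi,\\ \langle w^{k+1},u^{k+1}\rangle&=\beta_k\langle w^k,u^k\rangle+\|u^{k+1}\|^2-\|w^{k+1}\|+\langle u^{k+1},\xi\rangle.\end{aligned}$$

Without noise, the term $\gamma\|w^k\|$ is absent, which proves (i). For (ii), combine the two identities with $\|w^k\|\ge\|w^{k+1}\|-\|u^{k+1}\|$ and

$$\Big(1+\frac{3\gamma}2\Big)\|u^{k+1}\|\le\frac\gamma4\|u^{k+1}\|^2+\frac7\gamma.$$

For (iii), assume that $k\ge T$ and $\Phi_k\ge800/\gamma^3$. Suppose that both $\|w^{k+1}\|<32/\gamma^2$ and $\|u^{k+1}\|<8/\gamma$. Then $\|w^k\|\le40/\gamma^2$ and $\beta_k\|u^k\|\le10/\gamma$. This gives $\beta_k\Phi_k\le600/\gamma^3$, a contradiction. So one of the two inequalities fails, and (ii) yields

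$$\Phi_{k+1}\ge\beta_k\Phi_k+9/\gamma\ge800/\gamma^3.$$

Induction proves the first assertion. If $\beta_k\to1$, the same recurrence forces $\Phi_k\to\infty$, which is impossible for bounded iterates. $\square$

Algorithm 1 starts at rest, so the rotation must first be created. We do this with a third variable that acts as a clock: it launches the planar motion and then stays at zero.

Fix a nondecreasing $\beta$ and $\kappa\ge6$. The speed and displacement under a unit force are

$$V_0=0,\qquad V_{k+1}=\beta_kV_k+1,\qquad S_k=V_1+\dots+V_k.$$

By induction, $V_k\le V_{k+1}\le V_k+1$. Define

$$K=\max\{k:S_k\le\kappa/6\},\qquad V=V_K.$$

Then

$$(K+1)(V+1)>\frac\kappa6,\qquad S_K\ge\frac{V^2}2,\qquad\beta_k\ge1-\frac1V\quad\forall k\ge K.\tag{7}$$

These follow, respectively, from $S_{K+1}>\kappa/6$, from $V_k^2-V_{k-1}^2\le2V_k$, and from $V_{K+1}\ge V_K$.

For $a\in\mathbf R^2$ with $\|a\|\le\frac12$, and $x=(w,\tau)\in\mathbf R^2\times\mathbf R$, let

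$$h_a(w,\tau)=\begin{cases}\max\{\|w\|,\;\tau+\langle a,w\rangle\},&\tau\ge0,\\+\infty,&\tau<0.\end{cases}$$

On its domain, $\|w\|\le h_a(x)$ and $\tau\le\frac32h_a(x)$. So the origin is the unique minimizer, and (2) holds with $\sigma_F=\frac12$. A run for $h_a$ is therefore admissible when $\|x^0\|\le\kappa/2$ and $\|e^k\|\le\rho/2$. We use only errors with zero third coordinate, write $x^k=(w^k,\tau_k)$, and keep the notation $u^k,J_k,\Phi_k$ for the planar part.

Subgradients of the maximum have planar part of norm at most one and a nonnegative third coordinate. Hence

$$\|u^{k+1}-\beta_ku^k\|\le1+\|e^k\|,\qquad\tau_{k+1}\le\max\{0,\tau_k+\beta_k(\tau_k-\tau_{k-1})\}.\tag{8}$$

Once the clock reaches zero, it remains there. Since $h_a(w,0)=\|w\|$, every step with $\tau_{k+1}=0$ acts on $w$ as a step of the planar problem.

**Lemma 5.** *Let $\bar w,\bar u\in\mathbf R^2$ and $\bar\tau>0$ satisfy $\|\bar u\|\le V/2$ and $2\|\bar w\|\le\bar\tau\le S_K$. For $a=-\bar u/V$, there is an admissible run for $h_a$, noiseless in its first $K$ steps, with*

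$$x^K=(\bar w,\bar\tau),\qquad x^K-x^{K-1}=(\bar u,-V).$$

*The points $x^0,\dots,x^K$ are not optimal, and for $k<K$,*

$$F(x^{k+1})<F(x^k),\qquad\langle y^k-x^{k+1},x^{k+1}-x^k\rangle<0.\tag{9}$$

*Proof.* For $0\le k\le K$, set $x^k=(\bar w,\bar\tau)+(S_K-S_k)(a,1)$. Then $\|x^0\|\le3S_K\le\kappa/2$ and $\tau_k>0$. For $s\ge0$,

$$\bar\tau+s+\langle a,\bar w+sa\rangle\ge\tfrac32\|\bar w\|+s\ge\|\bar w+sa\|.$$

The linear piece of $h_a$ is thus active at all these points. Hence $y^k-x^{k+1}=(a,1)\in\partial h_a(x^{k+1})$ for $k<K$, so they are the iterates of Algorithm 1. Finally, (9) follows from $x^{k+1}-x^k=-V_{k+1}(a,1)$. $\square$

**Lemma 6.** *Let $\varepsilon=1/25$ and $V\ge625$. There are a noiseless admissible run and an index $K'\in[K,K+V]$ such that $x^0,\dots,x^{K'}$ are not optimal and*

$$\tau_{K'}=0,\qquad J_{K'}\ge\tfrac12\varepsilon^3V^3,\qquad\|w^{K'}\|+\tfrac12\|u^{K'}\|^2\le\tfrac12V^2.$$

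*Proof.* Put $r=\varepsilon^2V^2$. By (7), Lemma 5 applies with $\bar w=(r,0)$, $\bar u=(0,\varepsilon V)$ and $\bar\tau=2r$. Let $m=\lceil4\varepsilon^2V\rceil\le5\varepsilon^2V$ and $K'=K+m$.

As long as the clock stays positive, (7) and (8) show that its $j$-th decrement after time $K$ is at least $(1-1/V)^jV\ge V/2$, for $j\le m$. Since $mV/2\ge2r$, we have $\tau_{K'}=0$.

For $K\le k\le K'$, (8) gives $\|u^k\|\le\varepsilon V+m\le\frac65\varepsilon V$, and hence $\|w^k\|\le2r$. This proves the last inequality. Moreover,

$$J_{k+1}=w^k\times u^{k+1}\ge\beta_kJ_k-2r.$$

As $J_K=\varepsilon^3V^3$, throughout this interval we have

$$J_k\ge\varepsilon^3V^3(1-5\varepsilon^2-10\varepsilon)\ge\tfrac12\varepsilon^3V^3.$$

In particular, $w^k\ne0$. $\square$

The restart schemes of [12] reset the momentum when $F(x^{k+1})>F(x^k)$, or when $\langle y^k-x^{k+1},x^{k+1}-x^k\rangle>0$. The monotone variant of FISTA [4] rejects steps that increase $F$. None of these safeguards alters a run satisfying (9), even if exact values of $F$ are available.

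**Theorem 7.** *Let $\beta$ be nondecreasing, $\kappa\ge6$ and $0<\rho<1$. There is an admissible run in $\mathbf R^3$ such that $x^k\notin X^*$ for all $k\le\rho^2\kappa/870$, and every step producing these iterates satisfies (9). If $V\ge144/\rho^2$, the run can be chosen to satisfy (9) forever and to stay bounded away from $X^*$.*

*Proof.* If $V<144/\rho^2$, then (7) gives $K+1>\rho^2\kappa/870$. It suffices to apply Lemma 5 with $\bar w=\bar u=0$ and $\bar\tau=1$.

Otherwise, put $s=\rho/6$ and $r=s^{-2}$, so that $V\ge4r$. Identify $\mathbf R^2$ with $\mathbf C$, and choose $\theta\in(0,\pi/2)$ such that $\zeta=\exp(-i\theta)$ satisfies $|1-\zeta|=s$. For a small $\eta>0$, consider the spiral

$$p_j=(r+\eta2^{-j})\zeta^{-j},\qquad j\ge-1.$$

Apply Lemma 5 with $\bar w=p_0$, $\bar u=p_0-p_{-1}$ and $\bar\tau=\beta_KV$. Its hypotheses hold for small $\eta$, because $3r\le V-1\le\bar\tau\le S_K$ and $|\bar u|\to1/s$ as $\eta\to0$. The third coordinate of $y^K$ is zero, so $\tau_k=0$ for all $k>K$.

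At step $k=K+j$, with $j\ge0$, choose the planar error

$$e^k=p_j+\beta_k(p_j-p_{j-1})-p_{j+1}-\frac{p_{j+1}}{|p_{j+1}|}.$$

Then $w^{K+j}=p_j$ for all $j\ge0$. Hence $F(x^k)$ decreases strictly, while $\|w^k\|>r$ for $k\ge K$.

It remains to check the size of the errors and the second inequality in (9). First take $\eta=0$. The identity $(1-\zeta)^2=-s^2\zeta$ gives

$$\zeta^{j+1}e^k=-r(1-\zeta)(1-\beta_k\zeta)-1=\zeta-1-(1-\beta_k)r\zeta(1-\zeta).$$

Since $(1-\beta_k)r\le r/V\le\frac14$, we get $\|e^k\|\le2s=\rho/3$. For $k\ge K$, the third coordinate contributes nothing to the inner product in (9), which equals

$$r(\beta_k\cos\theta-1)\le r(\cos\theta-1)=-\tfrac12.$$

Both quantities are continuous in $\eta$, uniformly in $k$. For small $\eta>0$, the errors therefore have norm at most $\rho/2$ and (9) holds. $\square$

**Theorem 8.** *There are absolute constants $c,C>0$ such that, for $\kappa\ge\kappa_0$:*

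*(i) If $0\le\rho\le\kappa^{-1/3}/120$, then $c\kappa^{2/3}\le N(\beta^F;\kappa,\rho)\le9\kappa^{2/3}$.*

*(ii) If $C\kappa^{-1/3}\le\rho<1$, then FISTA has an unbounded admissible run in $\mathbf R^3$ that never meets $X^*$.*

*Proof.* For the upper bound in (i), let $k=\lceil8\kappa^{2/3}\rceil\le9\kappa^{2/3}$ and suppose that $x^1,\dots,x^k\notin X^*$. Lemmas 1(iii) and 2 give $k^3/192\le D_k^2/2$. Therefore

$$k^{3/2}\le10\kappa+20\rho k^2\le10\kappa+\tfrac12k^{3/2},$$

which contradicts $k^{3/2}\ge22\kappa$.

For the lower bounds, put $m_k=t_{k-1}^2t_k$. For $k\ge1$ we have $m_{k+1}\beta^F_k=m_k$, and for $k\ge2$ we have $k^3/8\le m_k\le k^3$. It follows that $m_kV_k=\sum_{j=2}^km_j$. Thus $V_k=\Theta(k)$, $S_k=\Theta(k^2)$ and

$$K=\Theta(\sqrt\kappa),\qquad V=\Theta(\sqrt\kappa).\tag{10}$$

Take the noiseless run of Lemma 6. It satisfies $m_{K'}J_{K'}\ge c_1\kappa^3$ for an absolute $c_1>0$. Lemma 2, applied with zero noise, gives

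$$\|u^k\|\le\frac{4\kappa}k,\qquad\|w^k\|\le F(x^k)\le\frac{2\kappa^2}{k^2}.\tag{11}$$

Multiply Lemma 4(i) by $m_{k+1}$ and sum. By (11),

$$m_kJ_k\ge c_1\kappa^3-4\kappa k^3\qquad\forall k\ge K'.$$

Let $T=\lfloor(c_1\kappa^2/8)^{1/3}\rfloor$, which exceeds $K'$ for large $\kappa$. For $K'\le k\le T$ we obtain $J_k\ge c_1\kappa^3/(2k^3)\ge4\kappa$. No iterate up to time $T$ is optimal, and (i) follows.

For (ii), apply tangential noise of size $\gamma=C_1\kappa^{-1/3}$ from time $T$ on. Since $1-\beta^F_T=\mathcal O(\kappa^{-2/3})$, we can fix an absolute $C_1\ge10$ such that $\beta_k^F\ge1-\gamma^2/100$ for all $k\ge T$. By (11), $\|w^T\|\|u^T\|=\mathcal O(\kappa)$. For large $\kappa$ we therefore have $\gamma\le1$ and

$$\Phi_T\ge4\kappa-\mathcal O(\gamma\kappa)\ge\kappa\ge800/\gamma^3.$$

Lemma 4(iii) proves (ii) with $C=2C_1$. $\square$

We now determine the best performance over all nondecreasing sequences.

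**Theorem 9.** *For $\kappa\ge\kappa_0$ and $0\le\rho<1$,*

$$\inf_{\beta\ \mathrm{nondecreasing}}N(\beta;\kappa,\rho)=\Theta\left(\frac{\rho^2\kappa}{1-\rho}+\sqrt{\kappa\ln\kappa}\right).$$

*Proof.* If $\rho>\frac1{16}$, take $\beta\equiv0$, for which Lemma 1(iv) gives $N\le\lceil\kappa/(1-\rho)\rceil$. If $\rho\le\frac1{16}$, use Lemma 3 with $\lambda=\max\{64\rho^2,\sqrt{\ln\kappa/\kappa}\}$. This proves the upper bound.

For the lower bound, fix a nondecreasing $\beta$ and write $N=N(\beta;\kappa,\rho)$.

*The second term.* Lemma 5, with $\bar w=\bar u=0$ and $\bar\tau=1$, gives $N\ge K+1$. We may thus assume $K+1<\sqrt{\kappa\ln\kappa}$. Then $V+1>\frac16\sqrt{\kappa/\ln\kappa}$ by (7), so $V$ is large.

Continue the run of Lemma 6 without noise. Its planar energy does not increase after time $K'$, by Lemma 1(ii). Hence $\|u^k\|\le V$ for $k\ge K'$. For $0\le j\le\frac14V\ln V$, Lemma 4(i) gives

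$$J_{K'+j}\ge\frac{\varepsilon^3}2\Big(1-\frac1V\Big)^jV^3-jV\ge\frac{\varepsilon^3}2V^{5/2}-\frac14V^2\ln V>0.$$

Therefore $N\ge\frac14V\ln V=\Omega(\sqrt{\kappa\ln\kappa})$.

*The first term.* For $0<\rho\le\frac12$, the bound follows from Theorem 7. Let $\rho>\frac12$, and consider the planar problem, whose modulus is one, with $w^0=(\kappa,0)$. Let $T$ be the first index with $\beta_T\ge1-1/400$, or $T=\infty$ if there is none. Use $e^k=(-\rho,0)$ for $k<T$, and put

$$m=\left\lfloor\frac{\kappa}{800(1-\rho)}\right\rfloor.$$

For $k\le\min\{T,m\}$ we have $V_k\le400$ and

$$w^k=\big(\kappa-(1-\rho)S_k,\,0\big),\qquad\|w^k\|\ge\kappa/2.$$

If $T>m$, then $N\ge m+1$, as required.

If $T\le m$, switch at time $T$ to tangential noise of size $\gamma=\frac12$. At that time $\|u^T\|\le200$ and $\Phi_T\ge-50\kappa$. The speed grows by at most two per step, so for large $\kappa$ the next $801$ iterates have norm at least $\kappa/3$. During these steps, Lemma 4(ii) gives

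$$\Phi_{k+1}\ge\min\{\Phi_k,0\}+\kappa/16.$$

Hence $\Phi_{T+801}\ge\kappa/16\ge6400$, and Lemma 4(iii) yields $N=\infty$. $\square$

**Remark 10.** Without noise, an upper bound of order $\kappa^{2/3}$ already follows from Lemma 1(iii) and the known inverse cubic rate for the smallest squared gradient mapping [9, 10]. Theorem 8 shows that this order is attained at sharp minima, and it finds the noise level at which termination is lost. The error accumulation bound of [6] and the relative error bound of [18] concern other oracles and do not treat sharp minima. The circular orbit in Theorem 7 resembles the roots-of-unity cycles used in [8] for the noiseless heavy-ball method on smooth strongly convex functions. Here the orbit is reached from rest, under varying momentum, with strictly decreasing objective values.

**Remark 11.** The classical device of *scheduled* restarts [16] shows that Theorem 9 requires monotonicity. Let $\alpha=\sigma_F=1$ and $\rho\le\frac15$, and suppose that the current distance to $X^*$ is at most $D\ge10$. Run FISTA afresh until $2D\le t_k^2\le3D$, which takes $\mathcal O(\sqrt D)$ steps. By Lemma 2 and (2), the distance is then at most $0.81D$. Repeat with this new bound, and finish with Lemma 1(iv). The resulting nonmonotone momentum sequence terminates in $\mathcal O(\sqrt\kappa)$ iterations.

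**Corollary 12.** *There is an absolute constant $C'$ such that, for $\kappa\ge\kappa_0$ and $C'\kappa^{-1/4}\le\rho<1$, FISTA has an admissible run that stays bounded away from the unique minimizer. The same run is generated by monotone FISTA, and by FISTA with either or both restart tests of [12].*

*Proof.* By (10), $V\ge144/\rho^2$ when $C'$ is large enough. Apply Theorem 7. $\square$

To conclude, at any fixed noise ratio $0<\rho\le\frac15$, the order $\kappa$ obtained in [13] is optimal for nondecreasing momentum, with or without the two adaptive restart tests. Scheduled restarts lower it to $\mathcal O(\sqrt\kappa)$. We leave open whether the upper bound of Theorem 8(i) extends to the stepsize $\alpha=1/L_f$, and whether the exponent $1/4$ in Corollary 12 is optimal for the safeguarded methods.
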